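\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{claim}{Claim}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Exact noise thresholds of the accelerated gradient method\\ with relative noise in the gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much relative noise in the gradient the accelerated gradient method tolerates when it uses its usual step $1/L$ and knows nothing about the noise. Let the noise be unbiased, with standard deviation at most $\alpha\|\nabla f\|$. If $\alpha\le1/\sqrt5$, the noiseless convergence bound holds in expectation, with the same constant, for all smooth convex and strongly convex objectives. For any larger $\alpha$ the method can diverge exponentially. More generally, the exact threshold is $(1+4\tau)^{-1/2}$, where $\tau L$ bounds the curvature of the objective along the noise. For $\tau<1$ the worst objectives are not quadratic, and we build them from a billiard. We also find the threshold of every individual quadratic under isotropic noise. On Nesterov's worst-case function it tends to $1/\sqrt2$, which accounts for the value $0.71$ observed numerically by Vasin, Gasnikov, Dvurechensky and Spokoiny. For adversarial noise, the thresholds of the same method have order $(\mu/L)^{1/4}$ and $k^{-1/2}$, in place of the orders $(\mu/L)^{1/2}$ and $k^{-3/2}$ that these authors conjectured to be sufficient.
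\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{problem}
\min_{x\in\RR^n}f(x),
\end{equation}
where $f$ has an $L_f$-Lipschitz gradient and is $\mu$-strongly convex, $\mu\ge0$, in the Euclidean norm $\|\cdot\|$. We fix a solution $x^*$ and write $f^*=f(x^*)$, $R=\|x_{start}-x^*\|$. The accelerated gradient method \cite{nesterov}, also known in the form of the Similar Triangles Method (STM) \cite{gn}, performs the steps
\begin{equation}\label{momentum}
x_k=y_k-\frac1L\tilde\nabla f(y_k),\qquad y_{k+1}=x_k+m_k(x_k-x_{k-1}),
\end{equation}
with $L\ge L_f$ and momentum $m_k$ close to one. The vector $\tilde\nabla f(y_k)=g_k+e_k$ is the gradient $g_k=\nabla f(y_k)$ plus an error. The noise is called relative \cite{polyak} if
\begin{equation}\label{adversarial}
\|e_k\|\le\beta_k\|g_k\|.
\end{equation}

Vasin, Gasnikov, Dvurechensky and Spokoiny \cite{source} asked for the largest relative noise under which the method converges as fast as with exact gradients. They proved that $\beta_k=O(\mu/L)$ suffices. They conjectured that $O(\sqrt{\mu/L})$ suffices too, and that $\beta_k=O(k^{-3/2})$ suffices when $\mu=0$. Their experiments with random noise showed a very different behavior. On Nesterov's worst-case function, noise of relative size up to about $0.71$ did not slow STM down, and larger noise made it diverge. The Triple Momentum Method \cite{tmm} broke down at much lower levels.

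Later work on \eqref{adversarial} does not explain these observations. The level $\sqrt{\mu/L}$ was reached in \cite{kornilov,vasin25}. The paper \cite{kornilov} also obtains the level $1/N$ for $N$ steps when $\mu=0$, and conjectures that its bounds are optimal for methods of the STM type. For a method that is given the level $\beta$, the complexity $O(1+\sqrt{T/(1-\beta)}+\beta^2T/(1-\beta))$, $T=LR^2/\varepsilon$, is reported in \cite{tyurin}. By \cite{vg26}, a fixed level of adversarial noise excludes the rate $O(1/N^2)$ for a broad class of methods.

A constant threshold can therefore be expected only for random noise. Let $\EE_k$ denote the expectation given the history before the $k$-th oracle call, and suppose that
\begin{equation}\label{unbiased}
\EE_ke_k=0,\qquad \EE_k\|e_k\|^2\le\alpha^2\|g_k\|^2.
\end{equation}
Methods tuned to $\alpha$ remain accelerated in this model, with bounds that worsen as $\alpha$ grows \cite{vaswani,gsw,shang}. The closest result on \eqref{momentum} that we know is due to Gupta, Siegel and Wojtowytsch \cite{gsw}. It requires $\alpha<1$ and a step shortened to $\frac{1-\alpha^2}{1+\alpha^2}L_f^{-1}$, so it allows no noise at the usual step $1/L_f$.

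A simple example shows what can go wrong. Let $f(x)=\frac L2\|x\|^2$ on $\RR^2$. Let $e_k$ have norm $\alpha\|g_k\|$ and a random sign, and let it point along the two coordinate axes in turn. Then $x_k=-e_k/L$, so
\[
\|g_{k+1}\|^2=\alpha^2\left((1+m_k)^2\|g_k\|^2+m_k^2\|g_{k-1}\|^2\right).
\]
If $m_k\to1$, the method diverges whenever $5\alpha^2>1$.

In this paper we prove that this is the worst case, and that the noiseless bound is not degraded at all for $\alpha\le1/\sqrt5$. If the curvature of $f$ along the noise is at most $\tau L$, the exact condition is
\begin{equation}\label{law1}
\alpha^2(1+4\tau)\le1
\end{equation}
(Theorems~\ref{th:main} and \ref{th:sharp}). We also show that no constant step, however short, makes the method tolerate $\alpha>1$. Hence the restriction in \cite{gsw} cannot be relaxed beyond this value, although on quadratics short steps tolerate every $\alpha<\sqrt2$.

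Next, we find the threshold $\alpha_*$ of each individual quadratic under isotropic noise (Theorem~\ref{th:spectral}). In terms of the eigenvalues $\lambda_i$ of the Hessian,
\begin{equation}\label{law2}
\frac1{\alpha_*^2}=\frac1n\sum_{i:\,\lambda_i>0}\frac{2L+3\lambda_i}{4L-3\lambda_i}.
\end{equation}
On Nesterov's function $\alpha_*\to1/\sqrt2=0.707\ldots$ as $n\to\infty$. Up to this level the expected residual is asymptotically equal to the noiseless one. Above it almost every run diverges. For the Triple Momentum Method the corresponding threshold is about $\frac12(\mu/L)^{1/8}$.

Finally, we obtain both conjectures of \cite{source} with the optimal exponents. Under \eqref{adversarial} the method keeps its rate if $\beta_k\le\frac18(\mu/L)^{1/4}$, and it can diverge if $\beta_k=6(\mu/L)^{1/4}$. For $\mu=0$ and $\beta_k\sim k^{-q}$, the critical exponent is $q=1/2$. The bound of \cite{tyurin} already contains the exponent $1/4$ for a tuned method. What is new here is that it holds for the standard method and is sharp for it.

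\section{Ideas behind the thresholds}
This section is informal.

\subsection{Random noise}
A single error disturbs the later gradients, and these disturbances produce new errors. Call the total squared norm of the gradients caused by a unit error the \emph{gain}. Unbiased errors are uncorrelated, so one expects stability exactly when $\alpha^2$ times the gain is less than one. For linear systems this principle is classical \cite{willems}. It underlies the Volterra equations for stochastic momentum methods in \cite{paquette}, and related gains for additive noise are computed in \cite{mrj}. With momentum one, an eigenvalue $tL$ has the gain
\begin{equation}\label{phi}
\varphi(t)=\frac{2+3t}{4-3t}\quad(0<t\le1),\qquad\varphi(0)=0.
\end{equation}
This suggests \eqref{law2}. It does not give a convergence rate, and it says nothing about other objectives.

For general $f$ we use the potential built from $f(y_k)-\frac1{2L}\|g_k\|^2$, which comes from the analysis of the optimized gradient method \cite{kf,ppr}. For \eqref{momentum} it leaves a negative multiple of $\|g_k\|^2$ unused, an effect studied in \cite{shi}. We spend this term on the noise. The main new term is the correlation of $e_k$ with the \emph{next} gradient. We bound it by comparing $y_{k+1}$ with its conditional mean.

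Flat directions of a quadratic have the gain $\varphi(0+)=1/2$, whereas \eqref{law1} charges them $1$. This loss is real. The method is damped only through changes of the gradient. If the gradient always changes immediately after a query point, half of the damping disappears. We arrange this along a long trajectory by letting it bounce inside a large disc, so that every bounce has its own adjustable wall.

\subsection{Adversarial noise}
On an eigenvalue $tL$ with small $t$, the iterates oscillate with frequency $\sqrt t$ and are damped at a rate of order $t+1-m_k$. An error in resonance amplifies them at a rate of order $\beta\sqrt t$. The worst eigenvalue has $t\sim\beta^2$, which gives the threshold $\beta^2\sim1-m_k$. Here $1-m_k$ has order $\sqrt{\mu/L}$ or $1/k$.

\section{Some sources of unbiased relative noise}\label{sec:motivation}
\paragraph{Random rounding.} Round the absolute value of each coordinate of the gradient, without bias, to one of the two neighboring powers of two. This is the natural compression of \cite{horvath}, and it discards the whole mantissa. Since $(t-1)(2-t)\le t^2/8$, condition \eqref{unbiased} holds with $\alpha^2=1/8<1/5$. By Theorem~\ref{th:main}, this rounding requires no change in the method and causes no loss in its bound.

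\paragraph{Interpolating models.} For unbiased stochastic gradients, \eqref{unbiased} is the strong growth condition of \cite{vaswani}. Averaging $5\alpha^2$ or more independent samples restores the deterministic bound at the full step.

\section{Relative noise for smooth convex objectives}
We treat \eqref{adversarial} and \eqref{unbiased} together. Split the error into its bias $b_k=\EE_ke_k$ and its random part $\xi_k=e_k-b_k$. We assume that, for some numbers $\beta_k,\alpha,\tau$,
\begin{gather}
\|b_k\|\le\beta_k\|g_k\|,\qquad\EE_k\|\xi_k\|^2\le\alpha^2\|g_k\|^2,\label{noise}\\
\EE_k\ip{\nabla f(y)-\nabla f(y-c\xi_k)}{\xi_k}\le c\,\tau L\alpha^2\|g_k\|^2\quad\text{for all }y\in\RR^n,\ c>0.\label{curv}
\end{gather}
Throughout, $G_k=\EE\|g_k\|^2$.

\subsection{Preliminary facts}
Condition \eqref{curv} only defines the parameter $\tau$ and does not restrict the noise.

\begin{claim}\label{cl:tau}
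Under \eqref{noise}, inequality \eqref{curv} holds with $\tau=L_f/L\le1$. If $f\in C^2$ and the conditional law of $\xi_k$ is rotation invariant, it holds with $\tau=\sup_x\tr\nabla^2f(x)/(nL)$.
\end{claim}
\begin{proof}
The first statement follows from the Lipschitz continuity of $\nabla f$. For the second, condition on $r=c\|\xi_k\|$. By the divergence theorem, the mean of $\ip{\nabla f(y+v)}v$ over the sphere $\|v\|=r$ equals $r^2/n$ times the mean of $\tr\nabla^2f(y+v)$ over the ball.
\end{proof}

Theorems and corollaries are stated in the original units. In all proofs and in the remaining auxiliary statements we translate and rescale so that
\[
L=1,\qquad x^*=0,\qquad f^*=0.
\]

\begin{claim}\label{cl:interp}
Let $h(y)=f(y)-\frac12\|\nabla f(y)\|^2$ and $u(y)=y-\nabla f(y)$. For all $x,y$,
\[
h(x)\ge h(y)+\ip{\nabla f(y)}{u(x)-u(y)}+\frac\mu2\|u(x)-u(y)\|^2.
\]
\end{claim}
\begin{proof}
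For $\mu<1$, the interpolation inequality of \cite{thg} reads
\[
f(x)\ge f(y)+\ip{\nabla f(y)}{x-y}+\frac12\|\nabla f(x)-\nabla f(y)\|^2+\frac{\mu}{2(1-\mu)}\|u(x)-u(y)\|^2.
\]
Expanding the first square gives the claim. The case $\mu=1$ follows by taking the limit.
\end{proof}

\begin{claim}\label{cl:renewal}
Let $\kappa_1,\dots,\kappa_M\ge0$ have sum greater than one. If $G_k>0$ for all $k$ and $G_k\ge\sum_{l=1}^M\kappa_lG_{k-l}$ for all large $k$, then $G_k\ge cr^k$ for some $c>0$, $r>1$.
\end{claim}
\begin{proof}
Define $r>1$ by $\sum_l\kappa_lr^{-l}=1$, choose $c$ to fit the initial terms, and use induction.
\end{proof}

\subsection{The method and its basic inequality}
Algorithm~\ref{alg} is Nesterov's scheme \cite[Section 2.2]{nesterov} written with similar triangles. Its strong convexity parameter satisfies
\[
0\le\nu\le\min\{\mu/2,\,L/8\}.
\]
The choice $\nu=\mu/2$ is the one made in \cite{source} for relative noise. For $\nu=0$ the algorithm is exactly the STM of \cite{source} on $\RR^n$. For $\nu>0$ its weights differ slightly from those used there.

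\begin{algorithm}[H]
\caption{STM$(L,\nu,x_{start})$}\label{alg}
\begin{algorithmic}[1]
\State Set $A_{-1}=0$, $\gamma_{-1}=1$, $x_{-1}=z_{-1}=x_{start}$.
\For{$k=0,1,\dots,N$}
\State Find $a_k>0$ such that $La_k^2=A_k\gamma_k$, where $A_k=A_{k-1}+a_k$ and $\gamma_k=1+\nu A_k$.
\State $y_k=(\gamma_kA_{k-1}x_{k-1}+\gamma_{k-1}a_kz_{k-1})/(\gamma_kA_{k-1}+\gamma_{k-1}a_k)$.
\State $z_k=(\gamma_{k-1}z_{k-1}+\nu a_ky_k-a_k\tilde\nabla f(y_k))/\gamma_k$.
\State $x_k=(A_{k-1}x_{k-1}+a_kz_k)/A_k$.
\EndFor
\State Return $x_N$.
\end{algorithmic}
\end{algorithm}

Put $\theta_k=a_k/A_k=\gamma_k/a_k$ and $w_k=(\gamma_{k-1}z_{k-1}+\nu a_ky_k)/\gamma_k$, so that $z_k=w_k-(g_k+e_k)/\theta_k$.

\begin{claim}\label{cl:coef}
The sequence $\theta_k$ decreases from $\theta_0=1$ to $\sqrt\nu$. We have $A_N\ge\max\{(N+2)^2/4,\,e^{N\sqrt\nu}\}$, and $A_N\le(N+1)^2$ if $\nu=0$. The iterates satisfy \eqref{momentum} with
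\[
(1-\theta_k)^2\le m_k\le1-\theta_k.
\]
\end{claim}
\begin{proof}
We have $\theta_k^2=\gamma_k/A_k=\nu+1/A_k$, $A_{k-1}=(1-\theta_k)A_k$ and $A_0=1/(1-\nu)$. Moreover, $\sqrt{A_k}-\sqrt{A_{k-1}}$ lies between $\sqrt{\gamma_k}/2$ and $\sqrt{\gamma_k}$. This gives the statements on $\theta_k$ and $A_N$.

The definition of $y_k$ is equivalent to $A_ky_k=A_{k-1}x_{k-1}+a_kw_k$. Hence $x_k-y_k=\theta_k(z_k-w_k)=-g_k-e_k$. The weights of $x_k$ and $z_k$ in $y_{k+1}$ are in the ratio $\theta_{k+1}:\theta_k^2$, and $z_k-x_k=(\theta_k^{-1}-1)(x_k-x_{k-1})$. Thus $m_k=\theta_k(1-\theta_k)/(\theta_k^2+\theta_{k+1})$. The lower bound on $m_k$ follows from $\theta_{k+1}\le\theta_k$. The upper bound follows from $\theta_{k+1}^2\ge\gamma_k/A_{k+1}=(1-\theta_{k+1})\theta_k^2\ge(1-\theta_k)^2\theta_k^2$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\Phi_k=A_kh(y_k)+\frac{\gamma_k}2\|z_k\|^2$, $\Phi_{-1}=R^2/2$ and $e_{-1}=0$. For arbitrary errors and all $k\ge0$,
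\[
\Phi_k-\Phi_{k-1}\le-\frac{A_k}2(1-2\nu\theta_k)\|g_k\|^2-\frac{A_k}2\|e_k\|^2-a_k\ip{e_k}{z_k}-A_{k-1}\ip{e_{k-1}}{g_k}.
\]
\end{lemma}
\begin{proof}
Write $h_k=h(y_k)$ and $u_k=u(y_k)=x_k+e_k$. Then
\[
A_ku_k-A_{k-1}u_{k-1}=a_kz_k+A_ke_k-A_{k-1}e_{k-1}.
\]
Apply Claim~\ref{cl:interp} with $y=y_k$, first to $x=y_{k-1}$ with weight $A_{k-1}$ and then to $x=0$ with weight $a_k$. Since $\frac\mu2\|u_k\|^2\ge\nu\|u_k\|^2\ge\frac\nu2\|y_k\|^2-\nu\|g_k\|^2$, we get
\[
A_kh_k-A_{k-1}h_{k-1}\le\ip{g_k}{a_kz_k+A_ke_k-A_{k-1}e_{k-1}}-\frac{\nu a_k}2\|y_k\|^2+\nu a_k\|g_k\|^2.
\]
The point $w_k$ is a convex combination of $z_{k-1}$ and $y_k$, so
\[
\frac{\gamma_k}2\|z_k\|^2+a_k\ip{g_k+e_k}{z_k}+\frac{A_k}2\|g_k+e_k\|^2=\frac{\gamma_k}2\|w_k\|^2\le\frac{\gamma_{k-1}}2\|z_{k-1}\|^2+\frac{\nu a_k}2\|y_k\|^2.
\]
The sum of the last two inequalities is the statement.
\end{proof}

\subsection{Convergence up to the threshold}
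\begin{theorem}[Main Theorem]\label{th:main}
Let \eqref{noise} and \eqref{curv} hold with $\tau\ge\mu/L$. Suppose that
\[
\Delta:=1-\alpha^2(1+4\tau)\ge0\qquad\text{and}\qquad\beta_k\le\Delta/8\ \text{ for all }k.
\]
Then Algorithm~\ref{alg} satisfies, for all $N\ge0$,
\begin{equation}\label{mainbound}
\EE\left[A_N\bigl(f(x_N)-f^*\bigr)+\frac{\gamma_N}2\|z_N-x^*\|^2\right]\le\frac{R^2}2\exp\left(\frac3\Delta\sum_{k=0}^N\beta_k^2\right),
\end{equation}
where the exponential is read as $1$ if $\Delta=0$. In particular, for any unbiased noise with $\alpha\le1/\sqrt5$,
\[
\EE f(x_N)-f^*\le\min\left\{\frac{2LR^2}{(N+2)^2},\ \frac{LR^2}2\exp\left(-N\sqrt{\frac\nu L}\right)\right\}.
\]
\end{theorem}
\begin{proof}
All iterates are square integrable, by induction. We estimate the noise terms in Lemma~\ref{lem:step}. The vector $z_k+\xi_k/\theta_k$ is determined by the history before the $k$-th call. Therefore
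\begin{equation}\label{t1}
\EE\left[-\frac{A_k}2\|e_k\|^2-a_k\ip{e_k}{z_k}\right]=\EE\left[\frac{A_k}2\|\xi_k\|^2-\frac{A_k}2\|b_k\|^2-a_k\ip{b_k}{z_k}\right].
\end{equation}
The vector $\bar y=y_{k+1}+(1+m_k)\xi_k$ is determined by the same history. By \eqref{curv} and Claim~\ref{cl:coef},
\begin{equation}\label{t2}
-\EE\ip{\xi_k}{g_{k+1}}=\EE\ip{\nabla f(\bar y)-\nabla f(\bar y-(1+m_k)\xi_k)}{\xi_k}\le(2-\theta_k)\tau\alpha^2G_k.
\end{equation}

At the last step, $x_N=\bar x-\xi_N$ with $\bar x=y_N-g_N-b_N$. Smoothness gives $f(\bar x)\le h(y_N)+\frac12\|b_N\|^2$. Integrating \eqref{curv} at $y=\bar x$ over $c\in(0,1)$, we obtain
\begin{equation}\label{t3}
\EE f(x_N)\le\EE h(y_N)+\tfrac12\EE\|b_N\|^2+\tfrac12\tau\alpha^2G_N.
\end{equation}

Let $U_N$ be the left side of \eqref{mainbound}. Sum Lemma~\ref{lem:step} over $k\le N$ and use \eqref{t1}--\eqref{t3}. The terms with $\|b_N\|^2$ cancel, and $\frac12\le2-\theta_N$. Hence
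\begin{multline*}
U_N\le\frac{R^2}2-\frac12\sum_{k=0}^NA_kG_k\Bigl[1-2\nu\theta_k-\alpha^2(1+4\tau-2\tau\theta_k)\Bigr]\\
+\sum_{k=0}^{N-1}A_k\beta_k\EE\|g_k\|\|g_{k+1}\|+\sum_{k=0}^Na_k\beta_k\EE\|g_k\|\|z_k\|.
\end{multline*}
Since $\nu\le\tau/2$ and $\nu\le1/8$, we have $\nu(1+4\tau)\le\tau$. This gives $1+4\tau-2\tau\theta_k\le(1+4\tau)(1-2\nu\theta_k)$. So the bracket is at least $\Delta(1-2\nu\theta_k)\ge\frac34\Delta$, which proves the theorem when there is no bias.

Now let $\Delta>0$. As $A_k\le A_{k+1}$, the second sum is at most $\frac\Delta8\sum_{k\le N}A_kG_k$. As $a_k^2=A_k\gamma_k$,
\[
a_k\beta_k\EE\|g_k\|\|z_k\|\le\frac\Delta4A_kG_k+\frac{\beta_k^2}\Delta\gamma_k\EE\|z_k\|^2.
\]
The terms with $G_k$ now cancel. We are left with $U_N\le S_N:=R^2/2+\sum_{k\le N}\eta_kU_k$, where $\eta_k=2\beta_k^2/\Delta\le1/32$. Then $S_N\le S_{N-1}/(1-\eta_N)\le e^{3\eta_N/2}S_{N-1}$, and \eqref{mainbound} follows. The last statement is the case $\tau=1$, by Claims~\ref{cl:tau} and \ref{cl:coef}.
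\end{proof}

Taking $\alpha=0$ gives the following.

\begin{corollary}\label{cor:adv}
Let the errors be deterministic and satisfy \eqref{adversarial} with $\beta_k\le1/8$. If $\sum_k\beta_k^2<\infty$, then $f(x_N)-f^*=O(LR^2/N^2)$. If $L\ge4\mu$, $\nu=\mu/2$ and $\beta_k\le\frac18(\mu/L)^{1/4}$, then $f(x_N)-f^*\le LR^2\exp\bigl(-\frac N2\sqrt{\mu/L}\bigr)$.
\end{corollary}

\subsection{Divergence above the threshold: random noise}
Let $F$ be smooth and convex with a minimum at $0$, and let $v$ be a vector. The response of the method with momentum one to the single error $-v$ is
\begin{equation}\label{response}
x_{-1}=0,\quad x_0=v,\qquad y_l=2x_{l-1}-x_{l-2},\quad x_l=y_l-\nabla F(y_l)\quad(l\ge1).
\end{equation}
Its \emph{gain} is $\Gamma(F,v)=\sum_{l\ge1}\|\nabla F(y_l)\|^2$. We show that functions of arbitrarily small curvature can have gain almost one.

\begin{lemma}\label{lem:billiard}
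For every $\varepsilon\in(0,1)$ there is a convex function $F\ge0$ on $\RR^2$ with an $\varepsilon$-Lipschitz gradient such that $F(0)=0$, $F(-x^1,x^2)=F(x^1,x^2)$ and $\Gamma(F,(1,0))\ge1-\varepsilon$.
\end{lemma}
\begin{proof}
We prescribe the gradients $g_l$ first and find $F$ afterwards. With the velocity $p_l=x_l-x_{l-1}$, recursion \eqref{response} becomes
\[
p_l=p_{l-1}-g_l,\qquad y_{l+1}=y_l+p_l-g_l,\qquad p_0=(1,0),\quad y_1=2p_0.
\]
While $g_l=0$, the points $y_l$ move uniformly along a line. We call such a stretch a flight.

\emph{Step 1: one bounce.} Put $W=1/\varepsilon$, take an integer $K\ge2W$, and let
\[
P=\frac{K+1}2+\frac{W-1}K,\qquad\varrho=\frac{K-P}P\in(0,1).
\]
Suppose that a flight with velocity $p$ ends at $y_j=q$, where $g_j=0$. Let $d$ be a unit vector such that $c:=\ip pd/P>0$. Set $g_{j+1}=\dots=g_{j+K}=cd$ and start a new flight at $y_{j+K+1}$. By induction, the numbers $r_l=\ip{y_{j+l}-q}d/c$ satisfy
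\[
r_l=lP+1-\frac{l(l+1)}2,\qquad1\le l\le K+1.
\]
This expression is concave in $l$, with $r_1=P\ge W$ and $r_K=W$. Hence
\begin{equation}\label{ramp}
r_l\ge W\quad(1\le l\le K),\qquad r_{K+1}=W+P-K-1\le0.
\end{equation}
The bounce multiplies the component of $p$ along $d$ by $-\varrho$ and preserves the orthogonal component. So $\|p\|^2$ decreases by $c^2(P^2-(K-P)^2)=c^2(K+2W-2)$, while $\sum\|g_l\|^2$ increases by $c^2K$.

\emph{Step 2: $M$ bounces.} Take the disc with a large radius $\ell$ and the center $o=(0,-\eta\ell)$, where $0<\eta<1$. End the $i$-th flight at its last point $q_i$ in the disc. Perform there a bounce with $d_i=(q_i-o)/\|q_i-o\|$ and the corresponding $c_i$, for $i=1,\dots,M$.

Let $\ell\to\infty$ with $K,M,\eta$ fixed. Speeds never exceed one, so the $i$-th bounce stays within a bounded distance of $q_i$. By induction on $i$, the construction is well defined for large $\ell$, and the points $(q_i-o)/\ell$ and the velocities converge to those of a billiard in the unit disc. This billiard starts at $(0,\eta)$ with velocity $(1,0)$, and each impact multiplies its normal velocity by $-\varrho$.

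At every impact of the billiard the tangential speed is $\eta$. The speed $v_i$ after $i$ impacts therefore satisfies $v_i^2=\eta^2+\varrho^{2i}(1-\eta^2)$, and the next chord passes at distance $\eta/v_i$ from the center. Modulo $\pi$, the polar angle of the $i$-th impact point is
\[
\psi_i=\arcsin\eta+2\sum_{j=1}^{i-1}\arcsin(\eta/v_j).
\]
Choose $K$ large, then $M$ large, then $\eta$ small, so that
\begin{equation}\label{choice}
\frac{K}{K+2W-2}\,(1-v_M^2)>1-\varepsilon,\qquad0<\psi_1<\dots<\psi_M<\frac\pi2.
\end{equation}
The reflection $x^1\mapsto-x^1$ sends $\psi_i$ to $-\psi_i$ modulo $\pi$. So the impact points and their mirror images are $2M$ distinct points of the unit circle.

\emph{Step 3: the function.} Let $\Lambda(u)$ be the maximum of $0$, the affine functions $c_i\ip{d_i}{u-q_i}$, and their mirror images. Let
\[
F(y)=\min_u\left\{\Lambda(u)+\frac1{2W}\|y-u\|^2\right\}.
\]
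This Moreau envelope is convex, nonnegative and even in $x^1$, and its gradient is $\varepsilon$-Lipschitz. Moreover, $\nabla F(y)=g$ if and only if $g\in\partial\Lambda(y-Wg)$.

The $2M$ limit points are distinct and the $c_i$ have positive limits. Hence, for large $\ell$, each affine function is negative within any fixed distance of the origin and of the other $2M-1$ bounce points. In particular, $F(0)=0$. During the $i$-th bounce, \eqref{ramp} shows that the $i$-th affine function is nonnegative at $y_l-Wg_l$, so $\nabla F(y_l)=c_id_i$. At both ends of each of the first $M$ flights all the affine functions are nonpositive, again by \eqref{ramp}. They are then nonpositive along the flight, so $\nabla F(y_l)=0$ there.

Thus $F$ generates the prescribed trajectory through the $M$-th bounce. By Step 1 and \eqref{choice}, its gain exceeds $1-\varepsilon$ for large $\ell$.
\end{proof}

\begin{theorem}\label{th:sharp}
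Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $L_f=L$, $0<\tau\le1$ and $\alpha^2(1+4\tau)>1$;
\item[(b)] $0<L_f\le L$, $\tau=L_f/L$ and $\alpha>1$.
\end{itemize}
Then, for $\mu=0$ and for every sufficiently small $\mu>0$, and for any admissible $\nu$, there are $c>0$ and $r>1$ with the following property. For every $N$ there exist a problem \eqref{problem} in $\RR^{3N+4}$ with $R>0$ and a symmetric noise with $\|e_k\|=\alpha\|g_k\|$ satisfying \eqref{curv}, such that Algorithm~\ref{alg} gives
\[
f(x_N)-f^*\ge c\,r^NLR^2\qquad\text{with probability one}.
\]
\end{theorem}
\begin{proof}
For $s,t,\varepsilon\in(0,1)$ and $F$ from Lemma~\ref{lem:billiard}, define on $\RR^3$
\[
\Psi(x)=(1-t)\,F\!\left(\frac{(x^1,x^2)}{\sqrt{1-t}}\right)+\frac s2(x^3)^2,\qquad v=(\sqrt{1-t},\,0,\,\sqrt t).
\]
The first two gradients in the third coordinate of \eqref{response} are $2s\sqrt t$ and $s(3-4s)\sqrt t$. Therefore
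\[
\Gamma(\Psi,v)\ge(1-t)(1-\varepsilon)+ts^2\bigl(4+(3-4s)^2\bigr).
\]
We can arrange that
\begin{equation}\label{strict}
\alpha^2\Gamma(\Psi,v)>1,\qquad\max\{s,\varepsilon\}<L_f,\qquad\varepsilon+ts<\tau.
\end{equation}
In case (a), take $t<\tau$ close to $\tau$, $s$ close to $1$ and $\varepsilon$ small; the bound on the gain then approaches $1+4\tau$. In case (b), take $s=L_f/2$ and small $t,\varepsilon$.

Let $\Psi_\mu=\Psi+\frac\mu2\|\cdot\|^2$. By \eqref{strict}, for small $\mu$ this function is $L_f$-smooth and satisfies $\ip{\nabla\Psi_\mu(y+cv)-\nabla\Psi_\mu(y)}v\le c\tau$ for all $y$ and $c>0$. Run Algorithm~\ref{alg} on $\Psi_\mu$ from $0$, with the single error $\pm v$ at step $j$. Let $T_{k,j}$ be the norm of the gradient at step $k>j$. It does not depend on the sign, because $\Psi_\mu$ is invariant under $(x^1,x^2,x^3)\mapsto(-x^1,x^2,-x^3)$. The third coordinate shows that $T_{j+1,j}>0$.

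Choose $M$ so that the first $M$ terms of $\alpha^2\Gamma(\Psi,v)$ have sum greater than one. These terms depend continuously on the momentum coefficients and on $\mu$, and $\liminf m_k\ge(1-\sqrt\nu)^2$. Hence there are $\kappa_l\ge0$ with $\sum_{l\le M}\kappa_l>1$ such that $\alpha^2T_{j+l,j}^2\ge\kappa_l$ for $l\le M$, small $\mu$ and all large $j$.

We now give every step its own block of three coordinates:
\[
f(\chi,x^{(0)},\dots,x^{(N)})=\frac{L_f}2\chi^2+\sum_{j=0}^N\delta_j^2\,\Psi_\mu(x^{(j)}/\delta_j),\qquad x_{start}=(1,0,\dots,0).
\]
The error $e_j$ equals $\pm\delta_jv$ in block $j$, with a random sign, where $\delta_j=\alpha\|g_j\|$. This definition is not circular. Block $j$ rests at zero until the $j$-th call, whatever $\delta_j$ is, and the norms $\|g_j\|$ do not depend on the signs. The numbers $G_k=\|g_k\|^2$ are thus deterministic, do not depend on $N$, and satisfy
\[
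G_0>0,\qquad G_k\ge\alpha^2\sum_{j<k}T_{k,j}^2G_j.
\]
In particular, they are positive. Claim~\ref{cl:renewal} shows that they grow exponentially. Condition \eqref{curv} holds by the bound on the curvature along $v$. Finally, block $N$ of $x_N$ equals $\mp\delta_Nv$, so $f(x_N)\ge\frac12st\alpha^2G_N$.
\end{proof}

\subsection{Divergence above the threshold: adversarial noise}
\begin{theorem}\label{th:bias}
For every $\beta\in(0,1]$ there are a function $f(x)=\frac\lambda2\|x\|^2$ on $\RR^2$ with $\beta^2L/12\le\lambda\le L$ and a linear oracle satisfying \eqref{adversarial} with $\beta_k=\beta$, such that Algorithm~\ref{alg} with any $\nu\in[0,L/8]$ gives
\[
\max\{f(x_{N-1}),f(x_N)\}\ge c\,\beta^5LR^2\,\frac{e^{\beta^2N/9}}{(LA_N)^2}\qquad(N\ge1).
\]
Here $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
Identify $\RR^2$ with $\mathbb C$. Put $s=\beta/3$ and $\sigma=s(\sqrt{1-s^2}-is)$. Direct calculation gives
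\[
|1-i\sigma|^2=1-s^2,\quad|1+i\sigma|^2=1+3s^2,\quad\zeta:=\frac{\sigma^2}{1+\sigma^2}=\lambda\left(1-\frac{2is}{\sqrt{1-s^2}}\right),\quad\lambda:=\frac{s^2}{1+3s^2}.
\]
So the oracle $\tilde\nabla f(y)=\zeta y$ is admissible. With $v_k=x_k-x_{k-1}$, the method reads $(1+\sigma^2)x_{k+1}=x_k+m_kv_k$. Equivalently,
\[
(1\mp i\sigma)(v_{k+1}\pm i\sigma x_{k+1})=m_kv_k\pm i\sigma x_k.
\]
Let $D_k=|v_k+i\sigma x_k|^2-|v_k-i\sigma x_k|^2=4\operatorname{Re}(i\sigma x_k\bar v_k)$. Then
\[
D_{k+1}=\frac{|m_kv_k+i\sigma x_k|^2}{1-s^2}-\frac{|m_kv_k-i\sigma x_k|^2}{1+3s^2}\ge\frac{m_kD_k}{1-s^2}.
\]
Since $m_0=0$ and $|x_0|=R/|1+\sigma^2|$, the equality gives $D_1=4s^4R^2/|1+\sigma^2|^4\ge2s^4R^2$. By Claim~\ref{cl:coef}, $m_k\ge(A_{k-1}/A_k)^2$ and $A_0\ge1$. Hence $D_N\ge2s^4R^2e^{s^2(N-1)}/A_N^2$. It remains to note that $D_N\le8s\max\{|x_{N-1}|^2,|x_N|^2\}$.
\end{proof}

This shows that both exponents in Corollary~\ref{cor:adv} are optimal. If $\nu=\mu/2>0$ and $6(\mu/L)^{1/4}\le\beta\le1$, then $\lambda\ge\mu$ and $\lim N^{-1}\ln A_N\le2\sqrt{\nu/L}<\beta^2/18$, so the method diverges exponentially. If $\nu=0$ and $\beta_k=\beta_0(k+1)^{-q}$ with $0\le q<1/2$, take $\beta=\beta_N$. The worst residual over the first $N$ steps then grows faster than any power of $N$.

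\section{Isotropic noise for quadratic objectives}
In this section $\nu=0$, and $f$ is a convex quadratic with Hessian $H\preceq LI$ and $\nabla f(x_{start})\ne0$. The noise is \emph{isotropic} if
\begin{equation}\label{iso}
\EE_ke_k=0,\qquad\EE_ke_ke_k^\top=\frac{\alpha^2}n\|g_k\|^2I.
\end{equation}
It is \emph{spherical} if $e_k=\alpha\|g_k\|\omega_k$, with independent $\omega_k$ uniform on the unit sphere. By \eqref{phi}, the number defined in \eqref{law2} satisfies $\alpha_*^{-2}=\frac1n\tr\varphi(H/L)$.

\subsection{An exact energy balance}
For $0<\lambda\le1$ define the positive definite form
\[
Q_\lambda(X,z)=\frac{2\lambda X(X+z)+(2-\lambda)z^2}{4-3\lambda}=\frac{\lambda X^2}{2-\lambda}+\frac{2-\lambda}{4-3\lambda}\left(z+\frac{\lambda X}{2-\lambda}\right)^2.
\]
It satisfies $Q_\lambda(X,z)\ge\lambda X^2/2$, $Q_\lambda(0,z)\le z^2$ and $Q_\lambda(1,1)=\varphi(\lambda)$.

\begin{claim}\label{cl:Q}
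If $Y=X+z$, then $Q_\lambda(Y-\lambda Y,\,z-\lambda Y)=Q_\lambda(X,z)-\lambda^2Y^2$. Consequently, $\Gamma(\lambda x^2/2,\,1)=\varphi(\lambda)$.
\end{claim}
\begin{proof}
After multiplication by $4-3\lambda$, both sides equal $(2\lambda-4\lambda^2+3\lambda^3)Y^2-2\lambda Yz+(2-\lambda)z^2$. Now sum the identity along \eqref{response} with $(X,z)=(x_l,x_l-x_{l-1})$. The state starts at $(1,1)$ and tends to zero, since the characteristic roots have modulus $\sqrt{1-\lambda}$.
\end{proof}

For vectors $X,z$, let $Q(X,z)$ be the sum of the forms $Q_\lambda$ over an orthonormal eigenbasis of the range of $H$. Components in $\ker H$ affect neither $f$ nor $\nabla f$, and we ignore them. Since $A_k=a_k^2$, the variables $X_k=a_kx_k$, $Y_k=a_ky_k$, with $X_{-1}=0$ and $\rho_k=\sqrt{1-\theta_k}$, satisfy
\begin{equation}\label{scaled}
Y_k=\rho_kX_{k-1}+z_{k-1},\qquad(X_k,z_k)=(Y_k-HY_k,\ z_{k-1}-HY_k)-a_k(e_k,e_k).
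\end{equation}
In particular, $z_k=X_k-\rho_kX_{k-1}$. Put $V_k=Q(X_k,z_k)$ and $\bar V_k=Q(\rho_kX_{k-1},z_{k-1})$.

\begin{proposition}\label{prop:balance}
For any square integrable errors with $\EE_ke_k=0$,
\[
A_N\EE f(x_N)+\sum_{k=0}^NA_kG_k\le R^2+\sum_{k=0}^NA_k\EE\ip{\varphi(H)e_k}{e_k}.
\]
\end{proposition}
\begin{proof}
By \eqref{scaled} and Claim~\ref{cl:Q}, $\EE V_k=\EE\bar V_k-A_kG_k+A_k\EE\ip{\varphi(H)e_k}{e_k}$. Also $\bar V_0\le R^2$ and $V_N\ge A_Nf(x_N)$. So it suffices to show that $\sum_{k<N}(V_k-\bar V_{k+1})\ge0$.

In one eigendirection we have $X_kz_k=X_k^2-\rho_kX_kX_{k-1}\ge\frac12(X_k^2-X_{k-1}^2)$. Its contribution to $V_k-\bar V_{k+1}$ is therefore
\[
\frac{2\lambda(1-\rho_{k+1})}{4-3\lambda}\left((1+\rho_{k+1})X_k^2+X_kz_k\right)\ge\frac{\lambda(1-\rho_{k+1})}{4-3\lambda}\left(X_k^2-X_{k-1}^2\right).
\]
The weights $1-\rho_{k+1}$ are positive and decreasing, and $X_{-1}=0$. Summation by parts finishes the proof.
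\end{proof}

\subsection{The threshold of a given objective}
Let $x_k^0,y_k^0$ be the iterates of the noiseless method with the same starting point.

\begin{theorem}\label{th:spectral}
Let the noise be isotropic and let $\alpha_*$ be given by \eqref{law2}.
\begin{itemize}
\item[(a)] If $\alpha\le\alpha_*$, then for all $N$
\[
0\le\EE f(x_N)-f(x_N^0)\le\frac{\alpha^2}{\alpha_*^2}\,\frac1{LA_N}\sum_{k=0}^NA_k\|\nabla f(y_k^0)\|^2\le\frac{4LR^2}{(N+2)^2}.
\]
\item[(b)] If $\alpha>\alpha_*$, then $\EE f(x_N)-f^*\ge cr^N$ for some $c>0$, $r>1$.
\item[(c)] There is $C$, depending only on $\alpha$, such that for spherical noise, $n\ge3$ and $\ln(\alpha^2/\alpha_*^2)>Cn^{-1}\ln n$, the residual $\max\{f(x_{N-1}),f(x_N)\}-f^*$ grows exponentially with probability one.
\end{itemize}
\end{theorem}
\begin{proof}
Write $\varrho=\alpha^2/\alpha_*^2$, so that $\EE_k\ip{\varphi(H)e_k}{e_k}=\varrho\|g_k\|^2$.

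(a) By linearity, $\hat x_k=x_k-x_k^0$ is a run that starts at $0$ and has the errors $e_k$. It has mean zero. Hence $\EE f(x_N)=f(x_N^0)+\EE f(\hat x_N)$ and, in the corresponding notation, $G_k=G_k^0+\hat G_k$. Proposition~\ref{prop:balance} for this run gives
\[
A_N\EE f(\hat x_N)+\sum_{k\le N}A_k\hat G_k\le\varrho\sum_{k\le N}A_k(G_k^0+\hat G_k).
\]
Since $\varrho\le1$, the terms with $\hat G_k$ can be dropped. The same proposition for the noiseless run gives $\sum_kA_kG_k^0\le R^2$.

(b) We have $g_k=\nabla f(y_k^0)+\sum_{j<k}T_{k,j}(H)e_j$, where the polynomials $T_{k,j}$ vanish at zero. By \eqref{iso},
\[
G_k\ge\frac{\alpha^2}n\sum_{j<k}\tr\bigl(T_{k,j}(H)^2\bigr)\,G_j.
\]
All $G_k$ are positive, because $T_{j+1,j}(\lambda)=-(1+m_j)\lambda$. As $j\to\infty$ we have $m_j\to1$, so $T_{j+l,j}(\lambda)^2$ tends to the $l$-th term of $\Gamma(\lambda x^2/2,1)=\varphi(\lambda)$. Thus the limiting coefficients have the sum $\varrho>1$, and Claim~\ref{cl:renewal} applies. Finally, $\EE f(x_N)\ge\frac12\EE\ip{He_N}{e_N}=\alpha^2G_N\tr H/(2n)$.

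(c) Below, $C$ denotes various positive constants that depend only on $\alpha$. Put $S_k=V_k/\bar V_k$ and $\chi_k=A_k\|g_k\|^2/\bar V_k$. By \eqref{scaled} and Claim~\ref{cl:Q}, $S_k=\|p+B\omega_k\|^2$, where $p$ and $B$ are determined by the history and
\[
\|p\|^2=1-\chi_k,\qquad B^\top B=\alpha^2\chi_k\varphi(H),\qquad\tfrac12\le\|\varphi(H)\|\le5.
\]
The conditional mean of $S_k$ is $\bar S=1+(\varrho-1)\chi_k\ge1$. Its conditional variance is at most $(4\|B\|^2+2\|B\|^4)/n\le C\chi_k/n$.

We next bound the lower tail. Since $\sqrt{S_k}\ge\|p\|-\|B\|$, the event $S_k<1/4$ is possible only if $\chi_k\ge1/C$, and then $\|B\|\ge1/C$. Project $p+B\omega_k$ on the leading left singular vector of $B$, and recall that a coordinate of $\omega_k$ has density at most $\sqrt n$. Together with Chebyshev's inequality this gives, conditionally on the history,
\[
\mathbb P(S_k<t)\le C\chi_k\min\{1/n,\sqrt{nt}\},\qquad0<t\le1/4.
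\]
In particular, by induction all $V_k$ and $\bar V_k$ are almost surely positive. Also $\EE_k\ln^2S_k$ is bounded uniformly in $k$, and $\EE_k[\ln S_k;\,S_k<1/4]\ge-C\chi_kn^{-1}\ln n$.

For $S\ge1/4$ we have $\ln S\ge\ln\bar S+(S-\bar S)/\bar S-8(S-\bar S)^2$. For $S<1/4$ the right side is negative. Since $\ln\bar S\ge\chi_k\ln\varrho$, we conclude that
\[
\EE_k\ln S_k\ge\delta\chi_k,\qquad\delta:=\ln\varrho-Cn^{-1}\ln n>0.
\]
As $\rho_k\to1$, we have $\bar V_k/V_{k-1}\to1$. The strong law of large numbers for martingales gives $\ln V_N\ge\delta\sum_{k\le N}\chi_k-o(N)$ almost surely.

It remains to bound $\chi_k+\chi_{k+1}$ from below, now with constants that may depend on $H$. Normalize $\bar V_k=1$ and suppose that $\chi_k$ is small. Then $Y_k$ and $X_k$ are $O(\sqrt{\chi_k})$, while $V_k=1+O(\sqrt{\chi_k})$. So $z_k$ has norm of order one, and so does $Y_{k+1}=\rho_{k+1}X_k+z_k$. Hence $\chi_{k+1}$ is bounded away from zero. Thus $V_N$ grows exponentially. Since $z_N=X_N-\rho_NX_{N-1}$, we have $V_N=O(A_N\max\{f(x_{N-1}),f(x_N)\})$, and the proof is complete.
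\end{proof}

\subsection{Nesterov's worst-case function}
\begin{corollary}\label{cor:nest}
Let $x_{start}=0$ and
\[
f(x)=\frac L8\Bigl((x^1)^2+\sum_{j=1}^{n-1}(x^j-x^{j+1})^2+(x^n)^2\Bigr)-\frac L4x^1.
\]
Then $\alpha_*=1/\sqrt2+O(1/n)$. If the noise is isotropic, $\alpha\le\alpha_*$ and $n\ge2N+3$, then
\[
1\le\frac{\EE f(x_N)-f^*}{f(x_N^0)-f^*}\le1+\frac{64}{(N+2)^{1/4}}.
\]
If the noise is spherical, $\alpha>1/\sqrt2$ and $n$ is large enough, the method diverges with probability one.
\end{corollary}
\begin{proof}
The eigenvalues are $\lambda_j=\sin^2\frac{\pi j}{2(n+1)}$. So $\alpha_*^{-2}$ differs by $O(1/n)$ from
\[
\frac2\pi\int_0^{\pi/2}\left(\frac6{4-3\sin^2w}-1\right)dw=2.
\]
This gives the first statement and, by Theorem~\ref{th:spectral}(c), the last one.

The first entry of the $j$-th unit eigenvector has the square $8\lambda_j(1-\lambda_j)/(n+1)$. Hence the $j$-th eigencomponent $R_j$ of $x_{start}-x^*$ satisfies $R_j^2\le1/(2(n+1)\lambda_j)$. Apply Proposition~\ref{prop:balance} and Theorem~\ref{th:main} to each eigendirection of the noiseless run. The latter bounds the components of $z_k$, and hence of $y_k^0$, by $|R_j|$. Using also $\lambda_j\ge j^2/(n+1)^2$, we get
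\[
\sum_{k\le N}A_kG_k^0\le\sum_jR_j^2\min\{1,\lambda_j^2(N+1)^3\}\le\frac12\int_0^\infty\min\{w^{-2},(N+1)^{3/2}\}\,dw=(N+1)^{3/4}.
\]
By Theorem~\ref{th:spectral}(a), the noise adds at most $4(N+2)^{-5/4}$ to the residual. The noiseless run changes only the first $N+1$ coordinates. By \cite[Section 2.1.2]{nesterov}, its residual is at least $\frac18\bigl(\frac1{N+2}-\frac1{n+1}\bigr)\ge\frac1{16(N+2)}$.
\end{proof}

\section{Extensions}
Some methods have better noiseless bounds than STM. We show that two of them lose their tolerance to noise.

\subsection{The optimized gradient method}
For $\nu=0$ and $0<\vartheta\le2$, keep $a_k$, $A_k$ and $y_k$ as in Algorithm~\ref{alg} and set
\begin{equation}\label{ogm}
x_k=y_k-\frac1L\tilde\nabla f(y_k),\qquad z_k=z_{k-1}-\vartheta a_k\tilde\nabla f(y_k).
\end{equation}
The value $\vartheta=1$ gives STM. The value $\vartheta=2$ gives the optimized gradient method \cite{kf} without its special last step.

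\begin{theorem}
Let the noise satisfy \eqref{unbiased}. If $\alpha^2\le\frac{2-\vartheta}{2+3\vartheta}$, then \eqref{ogm} gives $\EE f(x_N)-f^*\le\frac{2LR^2}{\vartheta(N+2)^2}$ for every convex $L$-smooth $f$. For any larger $\alpha$, the expected residual grows exponentially when $f(x)=Lx^2/2$, $x_{start}\ne0$ and $e_k=\pm\alpha g_k$ with random signs. In particular, the threshold of the optimized gradient method is zero.
\end{theorem}
\begin{proof}
Use $\Phi_k=A_kh(y_k)+\|z_k\|^2/(2\vartheta)$. Now $A_ku_k-A_{k-1}u_{k-1}=a_kz_{k-1}-A_kg_k-A_{k-1}e_{k-1}$. The two instances of Claim~\ref{cl:interp} used in Lemma~\ref{lem:step} give
\[
\EE[\Phi_k-\Phi_{k-1}]\le\left(\frac\vartheta2(1+\alpha^2)-1\right)A_kG_k-A_{k-1}\EE\ip{e_{k-1}}{g_k}.
\]
The coefficient of $-e_k$ in $y_{k+1}$ is $(A_k+\vartheta a_ka_{k+1})/A_{k+1}\le1+\vartheta$. As in \eqref{t2}, $-\EE\ip{e_k}{g_{k+1}}\le(1+\vartheta)\alpha^2G_k$. Sum over $k$ and use \eqref{t3} with $\tau=1$. The total coefficient of $A_kG_k$ is at most $\frac12(\alpha^2(2+3\vartheta)-(2-\vartheta))\le0$, so $A_N\EE f(x_N)\le R^2/(2\vartheta)$.

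On $x^2/2$, the gradients caused by a unit error at step $j$ converge, as $j\to\infty$, to $-(1+\vartheta)$, $\vartheta^2$, $\vartheta^2(1-\vartheta)$, $\vartheta^2(1-\vartheta)^2,\dots$ Their squares sum to $(2+3\vartheta)/(2-\vartheta)$, which is infinite for $\vartheta=2$. We conclude as in Theorem~\ref{th:spectral}(b).
\end{proof}

\subsection{The Triple Momentum Method}
Let $\mu>0$ and $L=1$. For $0\le m<1$ and $0<\vartheta<2$, consider
\begin{equation}\label{stationary}
x_k=y_k-\tilde\nabla f(y_k),\qquad y_{k+1}=x_k+m(x_k-x_{k-1})-(\vartheta-1)\tilde\nabla f(y_k).
\end{equation}
The limit form of Algorithm~\ref{alg} with $\nu=\mu/2$ has $\vartheta=1$ and $m=\frac{1-\sqrt\nu}{1+\sqrt\nu}$. The query points of the Triple Momentum Method \cite{tmm} satisfy \eqref{stationary} with $\vartheta=2-\sqrt\mu$ and $m=\frac{(1-\sqrt\mu)^2}{1+\sqrt\mu}$.

\begin{proposition}
Let $f$ be quadratic with $\mu I\preceq H\preceq I$, let $g_0\ne0$, and let the noise be isotropic. Put
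\[
\varphi_{m,\vartheta}(t)=\frac t{1-m+mt}\cdot\frac{(1+m)\vartheta+m(\vartheta+2m)t}{2+2m-(\vartheta+2m)t},\qquad\varrho=\frac{\alpha^2}n\tr\varphi_{m,\vartheta}(H).
\]
For \eqref{stationary}, $\sum_kG_k<\infty$ if $\varrho<1$, and $G_k$ grows exponentially if $\varrho>1$.
\end{proposition}
\begin{proof}
On an eigenvalue $t$, the transfer function from $-e$ to $g$ is $(c_1z+c_2)/(z^2+d_1z+d_2)$, where $c_1=(\vartheta+m)t$, $c_2=-mt$, $d_1=c_1-1-m$ and $d_2=m(1-t)$. It is stable, since $0\le d_2<1$ and $|d_1|<1+d_2$. By the standard formula for second-order filters \cite{astrom}, the squares of its impulse response sum to
\[
\frac{(c_1^2+c_2^2)(1+d_2)-2c_1c_2d_1}{(1-d_2)((1+d_2)^2-d_1^2)}=\varphi_{m,\vartheta}(t).
\]
Thus $G_k=G_k^0+\sum_{l=1}^k\kappa_lG_{k-l}$, with $\kappa_l\ge0$, $\kappa_1>0$, $\sum_l\kappa_l=\varrho$ and $\sum_kG_k^0<\infty$. If $\varrho<1$, sum over $k$. If $\varrho>1$, use Claim~\ref{cl:renewal}.
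\end{proof}

The Hessian of the strongly convex test function in \cite{source} is $\mu I$ plus a multiple of a second-difference matrix. As $n\to\infty$, its spectrum follows the arcsine law on $[\mu,1]$. Now let $\mu\to0$.

For $\vartheta=1$, we have $\varphi_{m,1}\le5$ and $\varphi_{m,1}\to\varphi$ locally uniformly on $(0,1]$. So the threshold again tends to $1/\sqrt2$.

For the Triple Momentum Method, the denominator $D(t)=2+2m-(\vartheta+2m)t$ has $D(1)=\sqrt\mu$ and $D(\mu)\to4$. The arcsine mean of $1/D$ is $(D(\mu)D(1))^{-1/2}\sim\frac12\mu^{-1/4}$, and it comes asymptotically from $t$ near one. The remaining factor of $\varphi_{m,\vartheta}$ is bounded and tends to $8$ there. In the original units the threshold is therefore $(\frac12+o(1))(\mu/L)^{1/8}$.

\section{Conclusions and observations}
\begin{remark}
The experiments in \cite{source} are not specified in full. We read them as follows: the method and the objective use the same $L$, the objective depends on all coordinates, and the uniform unbiased noise is spherical. Under this reading, Corollary~\ref{cor:nest} gives the observed threshold, the absence of any slowdown below it, and the divergence of single runs above it. We have not run new experiments.
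\end{remark}

\begin{remark}
The value $0.71$ belongs to the test function. For positive definite Hessians, $\alpha_*$ ranges over $[1/\sqrt5,\sqrt2)$. It is close to $\sqrt2$ when most eigenvalues are much smaller than $L$, as in fine discretizations of ill-posed inverse problems. On such problems STM with the full step tolerates isotropic noise that is larger than the gradient itself.
\end{remark}

\begin{remark}
Quadratic tests overestimate the tolerance of the method. By convexity, $\varphi(t)\le\frac12+\frac92t$. So Proposition~\ref{prop:balance} gives the rate $O(1/N^2)$ on all quadratics for unbiased noise with $\alpha^2(\frac12+\frac92\tau)\le1$. For every $\tau<1$ this condition is weaker than \eqref{law1}, which is sharp for general convex objectives. As the step tends to zero, the two thresholds tend to $\sqrt2$ and $1$.
\end{remark}

\begin{remark}
Our divergence results concern the methods considered and are not lower bounds on oracle complexity. Several questions remain open. If only the ratio $L_f/L<1$ is fixed, we locate the threshold between $(1+4L_f/L)^{-1/2}$ and $1$ but do not determine it. For an individual non-quadratic objective under spherical noise, Claim~\ref{cl:tau} and Theorem~\ref{th:main} give only a sufficient condition. For adversarial noise, we do not know the exact constant in front of $(\mu/L)^{1/4}$ or the exact rate in the borderline case $\beta_k\sim k^{-1/2}$.
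\end{remark}

\end{document}
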